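\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Nc}{N^{\mathrm{cert}}}
\newcommand{\kb}[2]{|#1\rangle\!\langle#2|}
\newcommand{\av}[1]{\langle#1\rangle}

\title{Universal Lower Bounds for Fidelity Estimation and Certification from Wigner Negativity and Magic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fidelity with a pure target state can be estimated from displaced parity or Pauli string measurements at a cost controlled by the smoothed $L^1$-norm of its Wigner or characteristic function. Fawzi, Oufkir and Salzmann showed that a large norm also forces a large sample complexity for particular families of targets, and in a black box model whose hard instances need not be quantum states. We prove that it does so for every pure state and every adaptive protocol. The sample complexity is at least a fixed power of the logarithm of the norm, with constants independent of system size and energy. Hence a family of targets has bounded sample complexity at each accuracy if and only if its smoothed $L^1$-norms are bounded. A bound of the same form holds for the easier task of certification, where we show that the logarithm is necessary, already for one mode. The proofs rest on a structure theorem for gapped eigenstates. For qubits it says that a non-degenerate ground state of any Hamiltonian $\sum_Ph_PP$ with gap $\Delta$ can be approximately compressed by a Clifford circuit onto $\mathcal O((\|h\|_1/\Delta)^4)$ qubits. No locality is assumed.
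\end{abstract}

\section{Introduction}
An experiment that aims to prepare a pure state $\rho$ has to check how close the prepared state $\sigma$ is to it. Direct fidelity estimation \cite{FL11,dSLP11} does this with one binary measurement per copy of $\sigma$. For a continuous variable (CV) system of $m$ modes one measures displaced parity operators, whose expectation values give the Wigner function $W_\sigma$. For a discrete variable (DV) system of $n$ qubits one measures Pauli strings, whose expectation values give the characteristic function $\chi_\sigma$. Following Fawzi, Oufkir and Salzmann \cite{FOS24}, we call these the \emph{Wigner model} and the \emph{Pauli model}. The fidelity is
\[
F(\rho,\sigma)=\pi^m\int_{\C^m}W_\rho(\alpha)W_\sigma(\alpha)\,d\alpha
\qquad\text{or}\qquad
F(\rho,\sigma)=2^{-n}\sum_P\chi_\rho(P)\chi_\sigma(P).
\]

Let $N_{\eps,\delta}(\rho)$ be the least number of copies with which an adaptive protocol estimates $F(\rho,\sigma)$ for every $\sigma$, with accuracy $\eps$ and failure probability at most $\delta$. It is shown in \cite{FOS24} that
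\begin{equation}\label{eq:upper}
N_{\eps,\delta}(\rho)\lesssim\left(\frac{K_{\eps/2}(\rho)}{\eps}\right)^2\log\frac1\delta .
\end{equation}
Here $K_\eps(\rho)$ is the smoothed $L^1$-norm $2^m\|W_\rho\|_1^{(\eps)}$ or $\|\chi_\rho\|_1^{(\eps)}$, a measure of Wigner negativity or magic. So a large norm is necessary for hardness. The converse is proved there for Fock, spike and Haar random states. It is also proved for all targets in a black box model, in which $\sigma$ is replaced by an arbitrary suitably bounded function. As \cite[Remark 3.6]{FOS24} points out, the hard instances of that model are in general not quantum states. This leaves the question:
\begin{center}
\emph{Does large negativity or magic force a large sample complexity for every pure state?}
\end{center}
We show that it does. Since an experiment often only needs to accept or reject its preparation, we also ask:
\begin{center}
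\emph{How much negativity or magic can be certified with $N$ copies?}
\end{center}
In both models the largest possible smoothed $L^1$-norm turns out to be $\exp(N^{\Theta(1)})$.

\subsection{Main results}
Let $\Nc_\eps(\rho)$ be the least number of copies with which an adaptive protocol accepts $\sigma=\rho$ and rejects every $\sigma$ with $F(\rho,\sigma)\le1-\eps$, each with probability at least $2/3$. Clearly $\Nc_\eps\le N_{\eps/3,1/4}$. All constants hidden in $\lesssim$ and $\gtrsim$ are absolute.

\medskip\noindent\textbf{Wigner model:}
Put
\[
\Lambda_\eps(\rho)=m+\max\big\{0,\log\|W_\rho\|_1^{(\eps)}\big\},
\]
the number of modes plus the smoothed logarithmic negativity. By Theorem~\ref{thm:West}, every pure state for which $\Lambda=\Lambda_{8\eps}(\rho)$ exceeds an absolute constant satisfies
\begin{equation}\label{eq:main}
N_{\eps,\delta}(\rho)\gtrsim\frac{\sqrt{\Lambda}}{\log\Lambda}\,\frac1{\eps^2}\log\frac1{3\delta}
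\qquad(\eps\le1/32,\ \delta\le1/4).
\end{equation}
No energy constraint or regularity is assumed. In particular, the sample complexity must grow with the number of modes for every family of pure states. Stabiliser states, whose cost is independent of the system size, thus have no bosonic counterpart.

Theorem~\ref{thm:Wcert} shows that certification at fixed $\eps$ also needs at least $\Lambda^{1/10-o(1)}$ copies, now with $\Lambda=\Lambda_{3\sqrt\eps}(\rho)$. This is optimal up to the exponent: Proposition~\ref{prop:lac} constructs single-mode states of arbitrarily large negativity that can be certified with $\mathcal O(\Lambda^2)$ copies.

\medskip\noindent\textbf{Pauli model:}
The bound \eqref{eq:main} holds with $\Lambda=\log K_{8\eps}(\rho)$, and one can say more. Let $\nu_\eps(\rho)$ be the least $k$ such that $\rho$ is within trace distance $\eps$ of a state $U(|0\rangle^{\otimes(n-k)}\otimes|\phi\rangle)$ with $U$ Clifford. This is a smoothed version of the stabiliser nullity \cite{BCHK20}. Theorem~\ref{thm:Pauli} gives, for $\eps\le1/36$,
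\begin{equation}\label{eq:mainP}
\Nc_\eps(\rho)\gtrsim\eps^{-1/2}\,\nu_{2\sqrt\eps}(\rho)^{1/4}.
\end{equation}
A state that can be certified with few copies is therefore close to a stabiliser encoding of a few qubits. Again the bound is optimal up to the exponent.

\medskip\noindent\textbf{States of bounded sample complexity:}
Combining these results with \eqref{eq:upper} gives a classification. In either model, and for any family of pure states on systems of arbitrary sizes, the following are equivalent:
\begin{enumerate}
\item $\sup_\rho\Nc_\eps(\rho)<\infty$ for every $\eps>0$;
\item $\sup_\rho N_{\eps,1/4}(\rho)<\infty$ for every $\eps>0$;
\item $\sup_\rho K_\eps(\rho)<\infty$ for every $\eps>0$.
\end{enumerate}
In the Pauli model they are also equivalent to $\sup_\rho\nu_\eps(\rho)<\infty$ for every $\eps>0$, by \eqref{eq:Knu}.

\medskip\noindent\textbf{Gapped eigenstates:}
The common source of these results is Theorem~\ref{thm:sym}. It states that a gapped eigenstate of a signed average of the measured observables is almost invariant under a set of phase space translations, whose volume is bounded below in terms of the gap and the accuracy alone. For qubits it yields Theorem~\ref{thm:ham}: if $\rho$ is the non-degenerate ground state of $\sum_Ph_PP$ and the gap is $\Delta$, then
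\begin{equation}\label{eq:mainH}
\nu_\eta(\rho)\lesssim\left(\frac{\|h\|_1}{\eta\Delta}\right)^4,\qquad\|h\|_1=\sum_P|h_P|.
\end{equation}
The number of qubits, the number of terms, their weights and their commutation relations are unrestricted.

The exponents in our lower bounds do not match those of the examples. Moreover, we show that the logarithm of the norm is unavoidable only for certification, and we make no such claim for estimation.

\subsection{Related work}
The closest work is \cite{FOS24}, from which we take the models, the smoothed $L^1$-norm and a two-point testing bound. Its lower bound in terms of the $L^1$-norm of an arbitrary qubit target is guaranteed only for $\eps$ of order $4^{-n}$ \cite[Remark 5.4]{FOS24}. Leone, Oliviero and Hamma \cite{LOH23} and Liu, Wang and Wang \cite{LWW25} relate the cost of fidelity estimation to stabiliser R\'enyi entropies and mana. Those results concern specific protocols, whereas ours apply to all protocols in the model. Abdul Sater et al.\ \cite{AGM25} certify Clifford rotations of product states with $\mathcal O(n^2/\eps^2)$ Pauli measurements, which supplies the example for \eqref{eq:mainP}.

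Gu, Oliviero and Leone \cite{GOL24} bound the nullity of eigenstates of a commuting Pauli Hamiltonian perturbed by few Pauli terms. The bound \eqref{eq:mainH} replaces this algebraic hypothesis by a spectral gap. The inverse theorems of \cite{ABD24,BvDH24} deduce stabiliser structure from a large fourth moment of $\chi_\rho$. In our setting no such moment is given, and the difficulty is to show that $\chi_\rho$ is large on a set of appreciable volume. Theorem~\ref{thm:sym} can be viewed as a rank-one, noncommutative relative of Cohen's idempotent theorem and its quantitative form \cite{Coh60,GS08}.

Several ingredients of the proofs are known. The duality between testing convex hypotheses and linear estimation is standard \cite{JN09} and has been applied to fidelity estimation in \cite{Ses21}. Obtaining almost invariance from random sampling is in the spirit of Croot and Sisask \cite{CS10}. Passing from an almost invariant state to its square root is familiar from the theory of amenable operator algebras \cite{Con76}. For qubits we also use the entropic proof \cite{IMR14} of Chang's lemma.

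\subsection{Outline of the article}
\begin{itemize}
\item[-] Section~\ref{sec:pre} sets up a common notation for the two models.
\item[-] Section~\ref{sec:gap} proves the structure theorem and shows that every protocol gives rise to a gapped observable.
\item[-] Section~\ref{sec:cv} treats the Wigner model, including the single-mode examples.
\item[-] Section~\ref{sec:dv} treats Pauli Hamiltonians and the Pauli model.
\end{itemize}

\section{Preliminaries}\label{sec:pre}
\subsection{Phase space notation}
For operators, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert--Schmidt norms. Logarithms are natural. The two models correspond to the following data:
\begin{center}
\begin{tabular}{lllll}
 & phase space $G$ & measure $dx$ & $D_x$ & $J$\\ \hline
Wigner & $\C^m$ & $\pi^{-m}\times$ Lebesgue & displacement operator & parity\\
Pauli & $\F_2^{2n}$ & $2^{-n}\times$ counting & Pauli string & identity
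\end{tabular}
\end{center}
In both cases $D_xD_y$ is a phase times $D_{x+y}$, and $D_x^*=D_{-x}=JD_xJ$. The measured observables are the self-adjoint unitaries $R_x=D_xJ$. Define the bicharacter $e$ by $D_yD_xD_y^*=e(y,x)D_x$. Then
\begin{equation}\label{eq:comm}
D_yR_xD_y=e(y,x)R_x,\qquad R_xD_yR_x=e(y,x)D_{-y}.
\end{equation}
For trace class $X$ put $\chi_X(y)=\Tr(XD_y)$ and $w_X(x)=\Tr(XR_x)$. We use the following standard facts, see \cite{Wer84} for the CV case. These functions are continuous and vanish at infinity. The maps $X\mapsto\chi_X$ and $X\mapsto w_X$ extend to unitaries from the Hilbert--Schmidt operators to $L^2(G)$, and the inverse of the second is $u\mapsto\int u(x)R_x\,dx$. The Fourier transform $u\mapsto\int u(y)e(y,\cdot)\,dy$ is unitary on $L^2(G)$.

A self-adjoint operator has \emph{mass at most $M$} if it equals $\int R_x\,da(x)$ for a real signed Borel measure $a$ of total variation $\|a\|\le M$.

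\subsection{Smoothed $L^1$-norm and approximate symmetries}
For a pure state $\rho$ we have $\|w_\rho\|_2=1$, and we define
\[
K_\eps(\rho)=\inf\big\{\|u\|_1:\ \|u-w_\rho\|_2\le\eps\big\}.
\]
Taking real parts shows that it does not matter whether $u$ is required to be real. In the Wigner model $W_\rho(\alpha)=(2/\pi)^mw_\rho(2\alpha)$. Hence $K_\eps(\rho)=2^m\|W_\rho\|_1^{(\eps)}$, where $\|W_\rho\|_1^{(\eps)}$ is the infimum of $\int|f|\,d\alpha$ subject to $\pi^m\int|f-W_\rho|^2d\alpha\le\eps^2$. In the Pauli model $w_\rho=\chi_\rho$. Unlike \cite{FOS24} we keep the identity string, which contributes $2^{-n}$ to $\|w_\rho\|_1$.

We call $\rho$ \emph{$(\eta,\tau)$-symmetric} if there is a probability density $q$ on $G$ with
\[
\|q\|_\infty\le e^\tau\qquad\text{and}\qquad\int q(y)\,|\chi_\rho(y)|^2\,dy\ge1-\eta^2 .
\]

\begin{lemma}\label{lem:K}
Let $\rho$ be pure.
\begin{enumerate}
\item[(i)] If $\rho$ is $(\eta,\tau)$-symmetric, then $K_{\sqrt2\eta}(\rho)\le2e^{\tau/2}$.
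\item[(ii)] If $\eps\le1/2$, then $K_\eps(\rho)\ge\frac18\|w_\rho\|_4^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $w=w_\rho$ and $\chi=\chi_\rho$.

(i) By \eqref{eq:comm}, $\int w(x)^2e(y,x)\,dx=\Tr(\rho D_y\rho D_y)=\chi(y)^2$. Choose a unimodular function $s$ with $s\chi^2=|\chi|^2$, and let $\varphi(x)=\operatorname{Re}\int q(y)s(y)e(y,x)\,dy$. Then $\varphi\le1$, $\|\varphi\|_2^2\le e^\tau$ and $\int w^2\varphi\ge1-\eta^2$. So $\Omega=\{\varphi\ge1/2\}$ has measure at most $4e^\tau$, and $\int_{\Omega^c}w^2\le2\eta^2$. Take $u=w\mathbf1_\Omega$ and apply the Cauchy--Schwarz inequality.

(ii) Let $s=2\|w\|_4^2$ and $g=w\mathbf1_{\{|w|\le s\}}$. Then $\|g\|_2\le1$ and $\int wg\ge1-\|w\|_4^4/s^2=3/4$. If $\|u-w\|_2\le1/2$, it follows that $s\|u\|_1\ge|\int ug|\ge1/4$.
\end{proof}

We will also use the Powers--St\o rmer inequality \cite{PS70}, $\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2\le\|\sigma-\sigma'\|_1$. For a state $\sigma$ with square root $T$ and a unitary $B$ it gives
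\begin{equation}\label{eq:PS}
0\le1-\Tr(TBTB^*)\le\tfrac12\|B\sigma B^*-\sigma\|_1 .
\end{equation}

\section{Approximate symmetries of gapped eigenstates}\label{sec:gap}
The following theorem is our main technical result. The lemma after it supplies the observables to which it will be applied.

\begin{theorem}[Structure of gapped eigenstates]\label{thm:sym}
Let $H$ have mass at most $1$. Let $\lambda$ be a simple eigenvalue of $H$ at distance at least $\gamma\in(0,1]$ from the rest of the spectrum, with eigenprojection $\rho$. Let $\eta\in(0,1/2]$.
\begin{enumerate}
\item[(a)] If the rest of the spectrum lies in $[-(\lambda-\gamma),\lambda-\gamma]$, then $\rho$ is $(\eta,\tau)$-symmetric with
\[
\tau\lesssim(\gamma\eta)^{-4}\log\frac1{\gamma\eta}.
\]
In the Pauli model the logarithm can be omitted.
\item[(b)] In the Wigner model, without further assumptions, $\rho$ is $(\eta,\tau)$-symmetric with
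\[
\tau\lesssim\gamma^{-10}\eta^{-24}\log\frac1{\gamma\eta}.
\]
\end{enumerate}
\end{theorem}

Part (b) is needed because the identity does not have finite mass in the Wigner model, so the spectrum of $H$ cannot be shifted.

\begin{lemma}[Protocols yield gapped observables]\label{lem:dual}
Let $\rho$ be a pure state in either model.
\begin{enumerate}
\item[(i)] Let $0<\eps\le1/32$ and $0<\delta\le1/4$. There is an $A$ with $\|A-\rho\|\le4\eps$ and mass at most
\[
M=1+4\eps\sqrt{N_{\eps,\delta}(\rho)/\log(1/(3\delta))}.
\]
It has a simple eigenvalue $\lambda\ge7/8$, and the rest of its spectrum lies in $[-4\eps,4\eps]$. The eigenprojection $\rho'$ satisfies $\frac12\|\rho-\rho'\|_1\le5\eps$ and $\|\rho-\rho'\|_2\le7\eps$.
\item[(ii)] Let $0<\eps<1$ and $\gamma=1/(3\eps\Nc_\eps(\rho))$. Then $\gamma\le1$, and there is an $H$ of mass at most $1$ whose largest spectral value is a simple eigenvalue with gap at least $\gamma$. The eigenprojection $\rho'$ satisfies $F(\rho,\rho')>1-\eps$.
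\end{enumerate}
\end{lemma}

The idea behind Theorem~\ref{thm:sym} is as follows. We sample a few terms of $H$ and average $\rho$ over translations generated by them. This produces a state $\sigma$ of bounded rank. The averaging almost annihilates commutators with $H$, and the gap makes $\rho B-\Tr(\rho B)\rho$ such a commutator for every $B$. As a result $\sigma$ is almost invariant under all terms of $H$ with appreciable expectation value, including those that were never sampled. The characteristic function of $\sqrt\sigma$ then provides the density $q$.

Throughout the proof, $H=\int R_x\,da(x)$, $\rho=\kb\psi\psi$ and $\av B=\Tr(\rho B)$.

\subsection{A random twirl of bounded rank}
Fix an integer $t\ge1$ and put $\kappa=t^{-1/2}$ and $L=\lceil\sqrt t\rceil$. Draw $b_1,\dots,b_t$ independently from $|a|/\|a\|$. Let $b_{t+1},b_{t+2},b_{t+3}$ be deterministic points, which only matter in part (b). Define the random channel
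\[
\cE(X)=\frac1{(2L+1)^{t+3}}\sum_{k\in\{-L,\dots,L\}^{t+3}}D_{k\cdot b}\,X\,D_{k\cdot b}^*,\qquad k\cdot b=\sum_ik_ib_i .
\]
It commutes with conjugation by $J$ and by every $D_x$. The rank of $\cE(\rho)$ is at most $(2L+1)^{t+3}$, and at most $2^{t+3}$ in the Pauli model.

\begin{lemma}\label{lem:twirl}
For every $i\le t+3$ and every trace class $X$ that does not depend on the sample,
\begin{align}
\|\cE(D_{b_i}X-XD_{b_i})\|_1&\le\kappa\|X\|_1,\label{eq:tw1}\\
\E\,\|\cE(HX)-J\cE(XH)J\|_1&\le3\kappa\|X\|_1.\label{eq:tw2}
\end{align}
\end{lemma}
\begin{proof}
The operator $D_{b_i}X$ is the conjugate of $XD_{b_i}$ by $D_{b_i}$. This conjugation shifts the range of $k_i$ by one, so the left side of \eqref{eq:tw1} is at most $2\|X\|_1/(2L+1)$.

Let $Z=HJ=\int D_x\,da(x)$ and $\hat Z=\frac{\|a\|}t\sum_{i\le t}\zeta(b_i)D_{b_i}$, where $\zeta=da/d|a|$. Since $\hat Z$ is an average of $t$ independent contractions with mean $Z$, every fixed unit vector $v$ satisfies $\E\|(Z-\hat Z)v\|\le\kappa$ and $\E\|(Z-\hat Z)^*v\|\le\kappa$. By the singular value decomposition, $\E\|[Z-\hat Z,Y]\|_1\le2\kappa\|Y\|_1$ for fixed $Y$. Together with \eqref{eq:tw1} this gives $\E\|\cE(ZY-YZ)\|_1\le3\kappa\|Y\|_1$. Now take $Y=JX$.
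\end{proof}

\subsection{Proof of Theorem~\ref{thm:sym}(a)}
Put $\sigma=\cE(\rho)$. Here $\|H\|=\lambda$, so applying \eqref{eq:tw2} to $HX$ and to $XH$ gives
\[
\E\|\cE([H^2,X])\|_1\le6\kappa\lambda\|X\|_1 .
\]
For $x\in G$ take $X=\rho R_x(1-\rho)(\lambda^2-H^2)^{-1}$, with the inverse taken on $\psi^\perp$. Then $\|X\|_1\le1/(\lambda\gamma)$ and $[H^2,X]=\rho R_x-w_\rho(x)\rho$. Hence
\[
\E\|\cE(\rho R_x)-w_\rho(x)\sigma\|_1\le6\kappa/\gamma .
\]
Taking adjoints gives the same bound for $\cE(R_x\rho)$. But $\cE(R_x\rho)=R_x\cE(\rho R_x)R_x$, and therefore
\begin{equation}\label{eq:inv}
|w_\rho(x)|\;\E\|R_x\sigma R_x-\sigma\|_1\le12\kappa/\gamma\qquad\text{for every }x\in G.
\end{equation}

Let $T=\sqrt\sigma$ and $q=|\chi_T|^2$. Then $\int q=\Tr\sigma=1$ and $q\le(\Tr T)^2\le\operatorname{rank}\sigma$. Consider
\[
I=\int w_\rho(x)\Tr(TR_xTR_x)\,da(x).
\]
As $\int w_\rho\,da=\lambda$, the bounds \eqref{eq:PS} and \eqref{eq:inv} give $\E I\ge\lambda-6\kappa/\gamma$. On the other hand, \eqref{eq:comm} implies $\Tr(TR_xTR_x)=\int\overline{\chi_T(y)}^{\,2}e(y,x)\,dy$, and so
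\[
I=\int\overline{\chi_T(y)}^{\,2}\,\av{D_yHD_y}\,dy .
\]
Splitting $D_{\pm y}\psi$ into components along $\psi$ and $\psi^\perp$ shows that
\[
|\av{D_yHD_y}|\le\lambda|\chi_\rho(y)|^2+(\lambda-\gamma)\big(1-|\chi_\rho(y)|^2\big).
\]
Thus $I\le\lambda-\gamma\int q\,(1-|\chi_\rho|^2)$. For some sample we must have $\int q\,(1-|\chi_\rho|^2)\le6\kappa/\gamma^2$. Choose $t=\lceil36(\gamma\eta)^{-4}\rceil$ and $\tau=\log\operatorname{rank}\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:sym}(b)}
The new difficulty is the part of the spectrum near $-\lambda$, about which nothing is assumed. Let $\Gamma=\{D_x,R_x:x\in G\}$. We call $x$ the \emph{label} of $D_x$ and of $R_x$, and put $s(D_x)=1$ and $s(R_x)=-1$. Define
\[
\cE_\pm(X)=\tfrac12\big(\cE(X)\pm J\cE(X)J\big),\qquad\sigma=\cE_+(\rho),\qquad\beta=\sqrt{\kappa/\gamma},
\]
and assume $\beta\le1$. Write $X\approx Y$ if $\E\|X-Y\|_1\lesssim\beta$. By Lemma~\ref{lem:twirl}, for fixed $X$,
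\begin{align}
\E\|\cE_\pm(HX\mp XH)\|_1&\le3\kappa\|X\|_1,\label{eq:pm}\\
\|\cE_-(BX-s(B)XB)\|_1&\le\kappa\|X\|_1\quad\text{if the label of $B\in\Gamma$ is one of the }b_i.\label{eq:added}
\end{align}
Taking $X=\rho B(1-\rho)(\lambda-H)^{-1}$ in \eqref{eq:pm}, and then adjoints, we find
\begin{equation}\label{eq:even}
\cE_+(\rho B)\approx\av B\sigma\approx\cE_+(B\rho)\qquad(B\in\Gamma).
\end{equation}

\emph{Step 1: the odd part.} We claim that the three deterministic points can be chosen so that
\begin{equation}\label{eq:odd}
\Xi(B):=\cE_-\big(B\rho-s(B)\rho B\big)\approx0\qquad\text{for every }B\in\Gamma .
\end{equation}
By rescaling a fixed smooth bump, choose $f(x)=\int\hat f(u)e^{iux}du$ with values in $[0,1]$ and support in $(\lambda-\gamma,\lambda+\gamma)$, such that $f(\lambda)=1$ and $\int|u\hat f(u)|\,du\lesssim1/\gamma$. Then $f(H)=\rho$. Put $S=f(-H)$. We have $\rho X-XS=HY+YH$, where
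\[
Y=i\int\hat f(u)\int_0^ue^{irH}Xe^{-i(u-r)H}\,dr\,du,\qquad\|Y\|_1\lesssim\|X\|_1/\gamma .
\]
Hence \eqref{eq:pm} and its adjoint give, for all fixed $X$ with $\|X\|_1\le1/\beta$,
\begin{equation}\label{eq:move}
\cE_-(\rho X)\approx\cE_-(XS),\qquad\cE_-(X\rho)\approx\cE_-(SX).
\end{equation}

Suppose first that $\|SB\psi\|\le\beta$ for all $B\in\Gamma$. Then $\cE_-(B\rho)\approx\cE_-(SB\rho)\approx0$. Since $\Gamma$ is closed under adjoints, also $\cE_-(\rho B)\approx0$, and \eqref{eq:odd} holds.

Otherwise choose $B_0\in\Gamma$ such that $v=SB_0\psi$ has norm greater than $\beta$, and let $b_{t+1}$ be its label. For a fixed unit vector $u$ put $Z=\kb uv/\|v\|^2$, so that $\|Z\|_1\le1/\beta$. We evaluate one expression in two ways, using \eqref{eq:added} and \eqref{eq:move}:
\begin{align*}
\cE_-(B_0SZS)&\approx\cE_-(\rho B_0SZ)=\langle\psi|B_0S|u\rangle\,\cE_-(\kb\psi v)/\|v\|^2,\\
\cE_-(B_0SZS)&\approx s(B_0)\cE_-(SZSB_0)\approx s(B_0)\cE_-(ZSB_0\rho)=s(B_0)\cE_-(\kb u\psi).
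\end{align*}
Thus $\cE_-(\kb u\psi)\approx\ell(u)Y_0$. Here $\ell(u)=\langle\psi|B_0S|u\rangle$ is deterministic, and the random operator $Y_0$ does not depend on $u$. Consequently
\[
\Xi(B)\approx c_1(B)Y_0+c_2(B)Y_0^*,\qquad c(B)=\big(\ell(B\psi),\,-s(B)\overline{\ell(B^*\psi)}\big)\in\C^2 .
\]
The vectors $c(B)$ form a bounded deterministic set. So there are $B_1,B_2\in\Gamma$ such that every $c(B)$ equals $z_1c(B_1)+z_2c(B_2)$ with $|z_1|,|z_2|\le2$. Indeed, take a basis of their span from among them whose determinant has at least half the supremal modulus, and use Cramer's rule. Let $b_{t+2},b_{t+3}$ be the labels of $B_1,B_2$. Then $\Xi(B_1)\approx0\approx\Xi(B_2)$ by \eqref{eq:added}, and $\Xi(B)\approx z_1\Xi(B_1)+z_2\Xi(B_2)\approx0$. This proves \eqref{eq:odd}.

\emph{Step 2: invariance of $\sigma$.} We claim that
\begin{equation}\label{eq:inv2}
|\av B|\;\E\|B\sigma B^*-\sigma\|_1\lesssim\beta\qquad\text{for every }B\in\Gamma .
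\end{equation}
If $B=R_x$, then \eqref{eq:even} and \eqref{eq:odd} give $\cE(B\rho+\rho B)\approx2\av B\sigma$, and the left side commutes with $B$. If $B=D_x$, put $X=\cE(\rho B)$. The same equations give $BXB^*=\cE(B\rho)\approx X$. As $JBJ=B^*$, it follows that $B(JXJ)B^*\approx JXJ$. Now use $\frac12(X+JXJ)\approx\av B\sigma$.

\emph{Step 3: approximate eigenvectors.} Let $T=\sqrt\sigma$ and $q=|\chi_T|^2$. This is an even probability density bounded by $\operatorname{rank}\sigma\le2(2L+1)^{t+3}$. Put
\[
h(z)=1-\Tr(TD_zTD_z^*)=\int q(y)\big(1-e(y,z)\big)dy,\qquad r(y)=\|(D_yHD_y-H)\psi\|.
\]
Expanding the square with \eqref{eq:comm} and using $H\psi=\lambda\psi$, we obtain
\[
\int q\,r^2=2\lambda\int\av{R_x}h(x)\,da(x)-\iint\av{R_xR_{x'}}h(x-x')\,da(x)\,da(x').
\]
The state $\sigma$ commutes with $J$, and $R_xR_{x'}$ is a phase times $D_{x-x'}$. So \eqref{eq:PS} and \eqref{eq:inv2} bound the expectations of both terms by $\mathcal O(\beta)$. Fix a sample with $\int q\,r^2\lesssim\beta$.

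Let $C_y=\frac12(D_y+D_{-y})$. Since $\|HD_y\psi-\lambda D_{-y}\psi\|=r(y)$, we have $\|(H-\lambda)C_y\psi\|\le\frac12(r(y)+r(-y))$. By the gap, the variance $V(y)=\|(1-\rho)C_y\psi\|^2$ of $C_y$ satisfies $\int qV\lesssim\beta/\gamma^2$.

\emph{Step 4: passing to multiples.} Write $\av{C_y}=\cos\theta$ and fix an integer $k_0\ge1$. By Dirichlet's approximation theorem there is a least $k=k(y)\in\{1,\dots,k_0\}$ such that $k\theta$ is within $\pi/k_0$ of $\pi\Z$. We have $C_{ky}=p_k(C_y)$, where $p_k$ is the Chebyshev polynomial of degree $k$, and $|p_k''|\le k^4$ on $[-1,1]$. Taylor expansion about $\av{C_y}$ gives $|\av{C_{ky}}-\cos k\theta|\le k^4V(y)$. Since $\av{C_{ky}}=\operatorname{Re}\chi_\rho(ky)$,
\[
\int q(y)\big(1-|\chi_\rho(k(y)y)|^2\big)\,dy\lesssim k_0^{-2}+k_0^4\beta/\gamma^2 .
\]
The left side is at most $\eta^2$ for suitable $k_0$ of order $1/\eta$ and $\beta$ of order $\gamma^2\eta^6$. This corresponds to $t$ of order $\gamma^{-10}\eta^{-24}$. Finally, the image of $q$ under $y\mapsto k(y)y$ has density at most $\|q\|_\infty\sum_kk^{-2m}\le2\|q\|_\infty$. \qed

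\subsection{Proof of Lemma~\ref{lem:dual}}
(i) Let $N=N_{\eps,\delta}(\rho)$ and $\theta^2=\log(1/(3\delta))/N$. By \cite[Theorem 3.3]{FOS24}, two states whose fidelities with $\rho$ differ by more than $2\eps$ satisfy
\[
\sup_x\frac{(w_{\sigma_1}(x)-w_{\sigma_2}(x))^2}{1-w_{\sigma_2}(x)^2}\ge\theta^2,
\]
where $x=0$ is omitted in the Pauli model. In that model let $\xi$ be the maximally mixed state. In the Wigner model let $\xi$ be a thermal state of high temperature, so that $\|w_\xi\|_\infty$ and $\Tr(\rho\xi)$ are as small as we like. Applying the bound to the states $(\sigma_i+\xi)/2$, whose functions $w$ are bounded by $3/4$ on the relevant points, gives
\[
\Tr\rho(\sigma_1-\sigma_2)>4\eps\quad\Longrightarrow\quad\|w_{\sigma_1}-w_{\sigma_2}\|_\infty\ge\theta .
\]
Let $X$ be self-adjoint and traceless with $\Tr(\rho X)>2\eps\|X\|_1$. For $c$ slightly larger than $4\eps/\Tr(\rho X)$, the operator $cX$ has trace norm at most $2$. It is thus a difference of two states, and $c\|w_X\|_\infty\ge\theta$. So every self-adjoint traceless $X$ satisfies $\Tr(\rho X)\le2\eps\|X\|_1+(4\eps/\theta)\|w_X\|_\infty$.

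For general self-adjoint $X$ apply this to $X-\Tr(X)\xi$. In the Wigner model let the temperature tend to infinity, and in the Pauli model use $|\Tr X|\le\|w_X\|_\infty$. In both cases
\[
\Tr(\rho X)\le4\eps\|X\|_1+M\|w_X\|_\infty .
\]
By the Hahn--Banach theorem, the functional $(X,w_X)\mapsto\Tr(\rho X)$ extends with the same bound to the direct sum of the self-adjoint trace class and $C_0(G,\R)$. The duals of these spaces consist of bounded operators and finite signed measures. Hence $\rho=(\rho-A)+A$ with $\|\rho-A\|\le4\eps$ and $A$ of mass at most $M$.

The claims about the spectrum follow from the min-max principle. The unit eigenvector $\psi'$ satisfies $\lambda(1-\rho)\psi'=(1-\rho)(A-\rho)\psi'$. Therefore
\[
\tfrac12\|\rho-\rho'\|_1=\tfrac1{\sqrt2}\|\rho-\rho'\|_2=\|(1-\rho)\psi'\|\le32\eps/7 .
\]

(ii) Let $N=\Nc_\eps(\rho)$ and $\rho=\kb\psi\psi$. By coupling one measurement at a time, the transcripts of a protocol on $\rho$ and $\sigma$ have total variation distance at most $N\|w_\rho-w_\sigma\|_\infty/2$. So the convex set $\{w_\rho-w_\sigma:F(\rho,\sigma)\le1-\eps\}$ misses the open ball of radius $2/(3N)$ in $C_0(G,\R)$. Separating the two gives an $H$ of mass at most $1$ with
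\begin{equation}\label{eq:sep}
\Tr H(\rho-\sigma)\ge2/(3N)\qquad\text{whenever }F(\rho,\sigma)\le1-\eps .
\end{equation}
Taking $\sigma=(1-\eps)\rho+\eps\kb\phi\phi$ for unit vectors $\phi\perp\psi$ gives $\langle\phi|H|\phi\rangle\le\Tr(H\rho)-2\gamma$. In particular $\gamma\le1$. The spectral subspace of $H$ for $(\Tr(H\rho)-2\gamma,\infty)$ is nonzero and contains no such $\phi$, so it is one-dimensional. Its eigenvalue is at least $\Tr(H\rho)$, and \eqref{eq:sep} forces $F(\rho,\rho')>1-\eps$. \qed

\section{Lower bounds for continuous variable systems}\label{sec:cv}
We measure the overhead of fidelity estimation by
\[
\bar N=2+\frac{\eps^2N_{\eps,\delta}(\rho)}{\log(1/(3\delta))}.
\]

\begin{theorem}[Fidelity estimation in the Wigner model]\label{thm:West}
For every $m$, every pure state $\rho$ on $L^2(\R^m)$, $0<\eps\le1/32$ and $0<\delta\le1/4$,
\[
\Lambda_{8\eps}(\rho)\lesssim\bar N^2\log^2\bar N .
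\]
\end{theorem}

\begin{theorem}[Certification in the Wigner model]\label{thm:Wcert}
For every $m$, every pure state $\rho$ on $L^2(\R^m)$ and $0<\eps\le1/36$, the number $N=\Nc_\eps(\rho)$ satisfies
\[
\Lambda_{3\sqrt\eps}(\rho)\lesssim\eps^{-2}N^{10}\log N .
\]
\end{theorem}

Lieb's inequality \cite{Lie90} states that $\int|\langle u|D_x|v\rangle|^4dx\le2^{-m}$ for unit vectors $u,v$. With Lemma~\ref{lem:K}(ii) it gives $K_\eps(\rho)\ge2^{m/2}/8$ for $\eps\le1/2$. Hence $\Lambda_\eps(\rho)\lesssim\max\{1,\log K_\eps(\rho)\}$, and it suffices to prove both theorems with $\log K$ in place of $\Lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:West}]
Take $A$, $M$, $\lambda$ and $\rho'$ from Lemma~\ref{lem:dual}(i). Apply Theorem~\ref{thm:sym}(a) to $A/M$ with $\gamma=3/(4M)$ and $\eta=1/2$. This gives a density $q\le e^\tau$ with $\tau\lesssim M^4\log(2M)$ and $c:=\int q|\chi_{\rho'}|^2\ge3/4$. Put
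\[
B=\frac1c\int q(y)\,\overline{\chi_{\rho'}(y)}\,D_y\,dy .
\]
Then $\rho'B\rho'=\rho'$ and $\|B\|_2\le2e^{\tau/2}$, and the coefficient function of $B$ has $L^1$-norm at most $2$.

Let $k=\lceil\tau\rceil+3$ and $X=(A/\lambda)^kB(A/\lambda)^{k+1}$. Since $\|(A/\lambda)^j-\rho'\|\le(5\eps)^j$ and $5\eps\le1/6$,
\[
\|X-\rho'\|_2\le4(5\eps)^ke^{\tau/2}\le\eps .
\]
So $\|X-\rho\|_2\le8\eps$. The product $X$ contains an odd number of factors $A$. Multiplying out the integrals therefore gives $X=\int u(x)R_x\,dx$ with $u\in L^1\cap L^2$ and $\|u\|_1\le2(M/\lambda)^{2k+1}$. As $u=w_X$, we conclude that
\[
\log K_{8\eps}(\rho)\lesssim k\log(2M)\lesssim M^4\log^2(2M)\lesssim\bar N^2\log^2\bar N .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Wcert}]
Take $H$, $\rho'$ and $\gamma=1/(3\eps N)$ from Lemma~\ref{lem:dual}(ii). By Theorem~\ref{thm:sym}(b), $\rho'$ is $(\sqrt{\eps/2},\tau)$-symmetric with $\tau\lesssim\eps^{-2}N^{10}\log N$. Since $\|\rho-\rho'\|_2\le\sqrt{2\eps}$, Lemma~\ref{lem:K}(i) gives $K_{3\sqrt\eps}(\rho)\le K_{\sqrt\eps}(\rho')\le2e^{\tau/2}$.
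\end{proof}

\subsection{Single-mode states that are easy to certify}
For Fock states the cost is quadratic in the $L^1$-norm. This is true even for certification, because one of the two states in the proof of \cite[Proposition 4.5]{FOS24} is the target itself. The following states lie at the other extreme.

\begin{proposition}[The logarithm is necessary]\label{prop:lac}
For every $\eps\in(0,1)$ and $n\ge1$ there is a pure state $\rho$ on $L^2(\R)$ with
\[
\Lambda_{1/2}(\rho)\gtrsim n\qquad\text{and}\qquad\Nc_\eps(\rho)\lesssim n^2/\eps^2 .
\]
\end{proposition}
\begin{proof}
Let $Q,P$ be position and momentum, and let $g(x)=\pi^{-1/4}e^{-x^2/2}$. Take positive integers $\omega_1<\dots<\omega_n$, each dividing the next, and set
\[
\psi=Ug,\qquad U=e^{i\Phi(Q)},\qquad\Phi(x)=\sum_{j=1}^n\cos(\omega_jx).
\]

\emph{Negativity.} Up to a linear change of variables, $w_\rho(x,p)=\int\overline{\psi(x+y)}\psi(x-y)e^{2ipy}dy$. Plancherel's theorem in $p$ gives
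\[
\|w_\rho\|_4^4=\int_{\R^4}G_0(v)\prod_{j=1}^n\Theta(\omega_jv)\,dv .
\]
Here $G_0$ is a fixed Gaussian whose integral is the vacuum value $1/2$, and
\[
\Theta(x,y_1,y_2,y_3)=\exp\Big(2i\sin x\,\big[\sin y_1+\sin y_2-\sin y_3-\sin(y_1+y_2-y_3)\big]\Big).
\]
The function $\Theta$ is continuous, periodic, unimodular and not constant, so its mean $\theta$ satisfies $|\theta|<1$. Fix $\theta_1\in(|\theta|,1)$. By the Riemann--Lebesgue lemma, $\int f(v)\Theta(\omega v)\,dv\to\theta\int f$ as $\omega\to\infty$ for every integrable $f$. Choosing $\omega_1,\omega_2,\dots$ successively large enough thus ensures $\|w_\rho\|_4^4\le\theta_1^n$. Lemma~\ref{lem:K}(ii) gives $\Lambda_{1/2}(\rho)\gtrsim n$. Note that $\omega_1$ may be taken arbitrarily large.

\emph{A witness for $g$.} Put $\ell_j=2\pi/\omega_j$. Let $h_1,\dots,h_n$ be independent, with $h_j$ uniform on $\ell_{j+1}\Z\cap[0,\ell_j)$ for $j<n$ and $h_n$ uniform on $[0,\ell_n)$. Their sum is uniform on $[0,\ell_1)$. With $u_j(p)=|\E e^{ih_jp}|^2$ and $g_k=e^{ik\omega_1Q}g$, define
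\[
S=\sum_{j=1}^n\big(1-u_j(P)\big),\qquad A=\sum_{k\in\Z}\kb{g_k}{g_k}.
\]
Let $Z$ be the spectral projection of $P$ onto $|p|\ge\omega_1/2$. On this set
\[
\sum_j(1-u_j(p))\ge1-\prod_ju_j(p)=1-\frac{\sin^2(\ell_1p/2)}{(\ell_1p/2)^2}\ge\frac12,
\]
so $2S\ge Z$. Also $\langle g|S|g\rangle\lesssim\sum_j\ell_j^2=o(1)$ as $\omega_1\to\infty$. In this limit the Gram matrix $(e^{-(k-k')^2\omega_1^2/4})_{k,k'}$ of the $g_k$ tends to the identity in norm, and $\sum_{k\ne0}\|(1-Z)g_k\|^2=\|Zg\|^2\to0$. Hence $A-\kb gg\le Z+o(1)$. For large $\omega_1$ we obtain
\begin{equation}\label{eq:wit}
A-2S\le\kb gg+\eps/4,\qquad\langle g|A-2S|g\rangle\ge1-\eps/4 .
\end{equation}

\emph{The cost of the rotated witness.} Say that an operator has \emph{weight} at most $M$ if it equals $\int D_x\,db(x)$ for a complex measure with $\|b\|\le M$. Weights are submultiplicative. By Poisson summation,
\[
A=\frac{\ell_1}{\sqrt\pi}\sum_{h\in\ell_1\Z}e^{-h^2/4}\,e^{-(Q+h/2)^2}e^{ihP}.
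\]
So $A$ has weight $\mathcal O(1)$ and commutes with $U$. Next, $u_j(P)$ is an average of translations $e^{ihP}$, where $|h|\le\ell_j$ and $h$ is a period of $\cos(\omega_ix)$ for all $i>j$. For such $h$ the operator $\Phi(Q)-\Phi(Q+h)$ has weight at most $\sum_{i\le j}\omega_i|h|\le4\pi$. Thus
\[
Ue^{ihP}U^*=e^{i(\Phi(Q)-\Phi(Q+h))}e^{ihP}
\]
has weight at most $e^{4\pi}$. It follows that $Y=U(A-2S+2n)U^*$ has weight $\mathcal O(n)$.

The operator $Y$ is positive and commutes with the parity $J$. So $YJ$ is self-adjoint and $YJ\le Y$. Taking the real part of its representing measure shows that it has mass $\mathcal O(n)$. Since $J\psi=\psi$, \eqref{eq:wit} gives
\[
\Tr(YJ\rho)\ge2n+1-\eps/4,\qquad\Tr(YJ\sigma)\le2n+F(\rho,\sigma)+\eps/4 .
\]
To certify $\rho$ it suffices to estimate $\Tr(YJ\sigma)$ with error less than $\eps/4$. Writing $YJ=\int R_x\,da(x)$, sample $x$ from $|a|/\|a\|$ and measure $R_x$. By Hoeffding's inequality, $\mathcal O(n^2/\eps^2)$ copies are enough.
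\end{proof}

\section{Lower bounds for discrete variable systems}\label{sec:dv}
For qubits, the approximate symmetries of Theorem~\ref{thm:sym} can be rounded to an exact stabiliser group.

\begin{theorem}[Magic of gapped ground states]\label{thm:ham}
Let $H=\sum_Ph_PP$ be a Hamiltonian on any number of qubits, with a non-degenerate ground state $\rho$ and spectral gap $\Delta$. Then for $0<\eta\le1/2$,
\[
\nu_\eta(\rho)\lesssim\left(\frac{\|h\|_1}{\eta\Delta}\right)^4 .
\]
\end{theorem}

\begin{theorem}[Estimation and certification in the Pauli model]\label{thm:Pauli}
Let $\rho$ be a pure state on any number of qubits.
\begin{enumerate}
\item[(i)] For $0<\eps\le1/32$ and $0<\delta\le1/4$, with $\bar N$ as in Section~\ref{sec:cv},
\[
\log K_{8\eps}(\rho)\lesssim\bar N^2\log^2\bar N\qquad\text{and}\qquad\nu_{6\eps}(\rho)\lesssim\eps^{-4}\bar N^2 .
\]
\item[(ii)] For $0<\eps\le1/36$,
\[
\log K_{3\sqrt\eps}(\rho)\le\nu_{2\sqrt\eps}(\rho)\lesssim\eps^2\,\Nc_\eps(\rho)^4 .
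\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:ham}]
The operator $\frac12(1-H/\|h\|_1)$ is positive and has mass at most $1$. Apply Theorem~\ref{thm:sym}(a) to it with $\gamma=\Delta/(2\|h\|_1)$. We obtain a random Pauli string $y$ with $\E|\chi_\rho(y)|^2\ge1-\eta^2/2$, each value of which has probability at most $e^\tau2^{-n}$, where $\tau\lesssim(\gamma\eta)^{-4}$.

Condition on $|\chi_\rho(y)|^2>1/2$. This event has probability at least $1/2$, and conditioning on it does not decrease $\E|\chi_\rho(y)|^2$. The squared expectation values of two anticommuting Pauli strings sum to at most $1$, so all remaining strings commute. After a Clifford unitary they are, up to signs, of the form $Z^y$ with $y\in\F_2^n$. The Shannon entropy of $y$ is at least $(n-1)\log2-\tau$.

Put $\varphi(v)=\E(-1)^{y\cdot v}$, and let $V$ be the span of $\{v:\varphi(v)\ge1/2\}$. Choose a basis $v_1,\dots,v_k$ of $V$ from this set and extend it to a basis of $\F_2^n$. For $i\le k$ the bit $y\cdot v_i$ has entropy at most $\log2-1/8$. By subadditivity of entropy, $k\le8(\tau+\log2)$.

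Let $u,u'$ be independent outcomes of measuring $\rho$ in the computational basis. Then $\E\varphi(u+u')=\E|\chi_\rho(Z^y)|^2\ge1-\eta^2/2$. So some $u_0$ satisfies $\E\varphi(u+u_0)\ge1-\eta^2/2$. By Markov's inequality, $u\in u_0+V$ with probability at least $1-\eta^2$. Projecting onto this affine subspace and normalising gives a state within trace distance $\eta$ of $\rho$. A circuit of $X$ and CNOT gates maps it to the form $|0\rangle^{\otimes(n-k)}\otimes|\phi\rangle$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Pauli}]
The bound on $\log K_{8\eps}$ in the proof of Theorem~\ref{thm:West} holds verbatim in the Pauli model. For the second bound in (i), apply Theorem~\ref{thm:ham} with $\eta=\eps$ to the operator $-A$ from Lemma~\ref{lem:dual}(i). For the nullity bound in (ii), apply it with $\eta=\sqrt\eps$ to the operator $-H$ from Lemma~\ref{lem:dual}(ii). In both cases conclude by the triangle inequality for the trace distance.

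Finally, the characteristic function of a pure state of nullity $k$ is supported on at most $2^{n+k}$ strings. By the Cauchy--Schwarz inequality its $L^1$-norm is at most $2^{k/2}$. Hence
\begin{equation}\label{eq:Knu}
K_{\sqrt2\eta}(\rho)\le2^{\nu_\eta(\rho)/2}\qquad(\eta>0),
\end{equation}
which gives the remaining inequality in (ii).
\end{proof}

\subsection{Examples with polynomially matching bounds}
Let $\rho_T$ be the single-qubit state with Bloch vector $(1,1,0)/\sqrt2$, and let $\rho=\rho_T^{\otimes n}$. Then $\|w_\rho\|_4^4=(3/4)^n$. By Lemma~\ref{lem:K}(ii) and \eqref{eq:Knu}, both $\log K_{1/2}(\rho)$ and $\nu_{1/3}(\rho)$ grow linearly in $n$. The state is the ground state of $\sum_i(1-\rho_T^{(i)})$, which has $\Delta=1$ and $\|h\|_1=\mathcal O(n)$. Estimating this energy certifies it with $\mathcal O(n^2/\eps^2)$ copies \cite{AGM25}. So the exponent $4$ cannot be lowered below $1$ in Theorem~\ref{thm:ham}, nor below $2$ in Theorem~\ref{thm:Pauli}(ii).

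The polynomial bound on the nullity is also of the right form for estimation. Consider the state $n^{-1/2}\sum_i|e_i\rangle$ with $n\ge3$, where the $e_i$ are the bit strings of weight one. Each $\kb{e_i}{e_j}$ has characteristic function of $L^1$-norm $1$. So $\|w_\rho\|_1\le n$, and $N_{\eps,1/4}(\rho)\lesssim n^2/\eps^2$ by \eqref{eq:upper}. On the other hand, $|\chi_\rho(P)|\ge4/5$ holds only for $Z$-strings of weight at most $n/10$ or at least $9n/10$, of which there are at most $2^{n/2+1}$. Every stabiliser of a state within trace distance $1/10$ of $\rho$ is, up to sign, among them. Hence $\nu_{1/10}(\rho)\ge n/2-1$.

\end{document}
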